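# Deepest Lift-and-Project Cuts at All Extreme Points Can Need Exponentially Many Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract**

The sequential convexification of a bilinear set by Rahimian and Mehrotra rests on a cutting plane procedure for compact mixed-binary convex sets. Each round adds a deepest lift-and-project cut for every fractional binary coordinate of every extreme point. We bound the number of rounds on feasible instances. For every norm on $\mathbb R^4$, there are polytopes with two binary variables on which this number is exponential in the encoding length. In the Euclidean norm this happens already in $\mathbb R^3$, and the convex hull is never reached. With one binary variable, dimension $d$ and diameter $D$, accuracy $\epsilon$ takes $O(d\log(3D/\epsilon))$ rounds in every norm. In the Euclidean norm, for small $\epsilon$, this is optimal up to a factor $O(\log d)$. Finally, if the relaxation used to derive cuts is updated only in stages, polynomially many rounds suffice for rational polytopes in any $\ell_p$ norm, with any number of binary variables.

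**Keywords:** Lift-and-project, Deepest cuts, Disjunctive programming, Convexification, Rate of convergence

## 1 Introduction

We consider a nonempty mixed-binary convex set

$$\mathcal Z:=\{z\in Z \mid z_\iota\in\{0,1\},\ \iota\in[\kappa]\},\tag{1}$$

where $Z\subseteq[0,1]^\kappa\times\mathbb R^{d-\kappa}$ is compact and convex. Rahimian and Mehrotra (2021) reduce each step of their convexification of a bilinear set to computing the convex hull of such a set. Their Algorithm 1 cuts off all fractional extreme points of the current relaxation, and their Theorem 2 shows that it converges to $\operatorname{conv}(\mathcal Z)$. No rate is given.

One might expect fast convergence. If *all* lift-and-project cuts are added, $\kappa$ rounds give the hull (Balas, 1998; Stubbs and Mehrotra, 1999). For mixed-binary linear programs, Balas et al. (1993) obtain finite convergence by restricting the earlier cuts from which a new one may be derived. The classical example of infinite rank (Cook et al., 1990) has general integer variables, which is also the setting in which Owen and Mehrotra (2001) generate cuts at many extreme points.

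Rates are known for related methods. Kojima and Takeda (2001) bound the iterations of successive convex relaxation. For a fixed convex target, Rote (1992) analyzes planar approximation, and Ararat et al. (2023) analyze cutting off a farthest vertex. The latter obtain error $O(k^{-1/(d-1)})$ after $k$ cuts, and $O(k^{-2/(d-1)})$ in the Euclidean norm. These bounds give no linear rate for rounds and do not cover a target that changes as cuts are added. We know of no earlier round bounds for Algorithm 1.

We show that two binary variables make Algorithm 1 exponentially slow, however ties are broken (Theorems 1 and 2). With one binary variable it converges linearly, and we determine the worst-case Euclidean exponent up to a factor $O(\log d)$ (Theorems 3 and 4). The slowdown comes from deriving each cut from the newest relaxation. We bound the rounds of Algorithm 1 linearly in a condition number, which is tight, and those of a staged variant logarithmically (Theorem 5). All bounds count rounds, and a round may contain very many cuts.

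Section 2 recalls the procedure. Sections 3 and 4 treat two binary variables and one binary variable, respectively. Section 5 gives the general upper bounds, and Section 6 lists open questions.

**Notation and Definitions:** We write $[n]=\{1,\dots,n\}$, $a_+=\max\{a,0\}$, and $\operatorname{ext}(C)$ for the extreme points of $C$. Distances refer to a norm $\|\cdot\|$ with dual $\|\cdot\|_*$. We put $P=\operatorname{conv}(\mathcal Z)$ and let $D$ be the diameter of $Z$. The relaxation after $t$ rounds is $Z^t$, and $\operatorname{err}(t)=\max_{z\in Z^t}\operatorname{dist}(z,P)$ is its Hausdorff distance from $P$.

## 2 Cutting Plane Procedure of Rahimian and Mehrotra (2021)

For compact convex $C\subseteq Z$, let $\pi_\iota(C)=\operatorname{conv}\{z\in C\mid z_\iota\in\{0,1\}\}$. An extreme point $v$ of $C$ lies outside $\pi_\iota(C)$ exactly when $v_\iota$ is fractional.

Let $\Pi$ be nonempty, compact and convex, and let $v\notin\Pi$. A *deepest cut* of $\Pi$ at $v$ is an inequality $\ell\le0$, with $\ell$ affine, such that

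$$\|\nabla\ell\|_*=1,\qquad \ell\le0\text{ on }\Pi,\qquad \ell(v)=\operatorname{dist}(v,\Pi).$$

These are the valid subgradient cuts obtained by projecting $v$ onto $\Pi$ (Stubbs and Mehrotra, 1999). Since $\ell$ is 1-Lipschitz, $\ell\le\operatorname{dist}(\cdot,\Pi)$ everywhere, so $\nabla\ell$ is a subgradient of the distance at $v$. Moreover, $\ell(p)=0$ at every point $p\in\Pi$ nearest to $v$. In the Euclidean norm, $\nabla\ell=(v-p)/\|v-p\|$.

A *round with reference set* $R\supseteq Z^t$ forms $Z^{t+1}$ by adding to $Z^t$ one deepest cut of $\pi_\iota(R)$ at $v$, for every $\iota\in[\kappa]$ and every $v\in\operatorname{ext}(Z^t)\setminus\pi_\iota(R)$.

> **Algorithm 1** (Rahimian and Mehrotra, 2021). Set $Z^0=Z$. For $t=0,1,\dots$, perform a round with reference set $Z^t$.

All results below hold for every choice among deepest cuts.

## 3 Two Binary Variables

### 3.1 A Family of Pyramids

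In coordinates $(z_1,z_2,w)$, define

$$\Gamma=\{z_1,z_2\ge0,\ 0\le w\le z_1+z_2\},\qquad g=w-z_2,\qquad h_a=z_1+z_2+(a-1)w-1.$$

For $a>1$, the polytope $Q_a=\Gamma\cap\{h_a\le0\}$ has vertices

$$O=(0,0,0),\quad E_1=(1,0,0),\quad E_2=(0,1,0),\quad A_a=\tfrac1a(1,0,1),\quad B_a=\tfrac1a(0,1,1).$$

Both examples are injective linear images of $Q_M$, with $z_1,z_2$ binary. We identify points and affine functions with their images. The hull is $P=\operatorname{conv}\{O,E_1,E_2\}$, and $E_\iota$ is the only point with $z_\iota=1$.

The inequality $g\le0$ is valid for $\pi_1(Z)$ and would remove every $A_a$ at once. We show that the algorithm instead chooses deeper cuts that only shorten the edge $OA_a$.

### 3.2 Slow Convergence: Euclidean Norm

**Theorem 1.** *Let $M\ge6$ be an integer, let $\kappa=2$, and let*

$$Z=\operatorname{conv}\{(0,0,0),\ (1,0,-1),\ (0,1,-1),\ (\tfrac1M,0,1-\tfrac1M),\ (0,\tfrac1M,1-\tfrac1M)\}.$$

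*In the Euclidean norm, $D<3$ and Algorithm 1 satisfies $\operatorname{err}(t)\ge\frac14e^{-6t/M}$ for all $t\ge0$.*

The encoding length is $O(\log M)$. Thus the hull is never reached, and any fixed accuracy below $1/4$ takes exponentially many rounds.

*Proof.* The set $Z$ is $Q_M$ with third coordinate $x=Mw-z_1-z_2$. Gradients and inner products refer to $(z_1,z_2,x)$. We prove by induction that, for some $a=a_t\ge M$,

$$Q_a\subseteq Z^t,\qquad Z^t\cap\{z_\iota=0\}=Q_a\cap\{z_\iota=0\}\quad(\iota=1,2).\tag{2}$$

This holds with $a_0=M$. Given (2), the set $\pi_1(Z^t)$ is the simplex with vertices $O,E_1,E_2,B_a$. Its barycentric coordinates are $-h_a$, $z_1$, $-g$ and $aw$.

Put $c=1+(a-1)/M$. Then $\nabla w=(1,1,1)/M$ and $\nabla h_a=(c,c,c-1)$. Define

$$\lambda^*:=\frac{\|\nabla h_a\|^2}{-\langle\nabla g,\nabla h_a\rangle}=\frac{2c^2+(c-1)^2}{c-(3c-1)/M}\in(0,6c],\qquad a'=a+\lambda^*.$$

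*Every cut for $z_1$ is valid on $Q_{a'}$.* Let $\ell$ be the cut at an extreme point $v$, with nearest point $p$. Validity on the simplex gives

$$\ell=\lambda g+\mu h_a-\nu z_1-\xi w,\qquad \lambda,\mu,\nu,\xi\ge0.$$

We have $h_a(v)\ge0$, since otherwise $v$ lies strictly between $O$ and a multiple of $v$ in $Q_a$. As $h_a(p)\le0$, it follows that $\langle\nabla\ell,\nabla h_a\rangle\ge0$. Both $\nabla z_1$ and $\nabla w$ have positive inner product with $\nabla h_a$, so $\mu\ge\lambda/\lambda^*$. Hence, on $Q_a$,

$$\ell\le\frac{\lambda}{\lambda^*}(\lambda^*g+h_a)=\frac{\lambda}{\lambda^*}(h_{a'}-\lambda^*z_2).$$

The right side is nonpositive on $Q_{a'}\subseteq Q_a$.

*The cut at $A_a$ is $h_{a'}-\lambda^*z_2\le0$.* By (2), $A_a$ is extreme in $Z^t$. Let $p$ be its projection onto the line $E_1B_a=\{g=h_a=0\}$. Since

$$\langle A_a-B_a,E_1-B_a\rangle=a^{-1}+a^{-2}>0,\qquad \langle A_a-E_1,B_a-E_1\rangle\ge1-a^{-1}>0,$$

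the point $p$ lies between $E_1$ and $B_a$. The vector $A_a-p$ is in the span of $\nabla g$ and $\nabla h_a$. It is orthogonal to $\nabla h_a$ because $h_a(A_a)=0$. As $g(A_a)>0$, it is a positive multiple of the outer normal $\lambda^*\nabla g+\nabla h_a$. So $p$ is the nearest point of the simplex, and the cut is as claimed.

On the face $z_2=0$ this cut reads $h_{a'}\le0$. By symmetry in $z_1,z_2$, we obtain (2) with $a_{t+1}=a'$.

Finally, $c_0<2$ and $c_{t+1}\le(1+6/M)c_t$. The hull lies in the plane $z_1+z_2+x=0$, so

$$\operatorname{err}(t)\ge\frac{M}{\sqrt3\,a_t}\ge\frac1{\sqrt3\,c_t}\ge\tfrac14e^{-6t/M}.\qquad\square$$

### 3.3 Slow Convergence: Arbitrary Norm

One more continuous variable removes the need for the Euclidean norm and for exact symmetry.

**Theorem 2.** *Fix any norm on $\mathbb R^4$. Let $Z$ be the image of $Q_M$ in the variables $(z_1,z_2,x,y)$, where $x=M^4w$ and $y=M^4(z_1-z_2)$. For every sufficiently large integer $M$, Algorithm 1 satisfies*

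$$\max_{Z^t}x\ge M^3/4\qquad(0\le t\le M),$$

*whereas $\max_Zx=M^3$ and $\max_Px=0$.*

*Proof.* Implied constants depend only on the equivalence constants between the given norm and $\|\cdot\|_\infty$. Let $\tau=1/(2M)$. We prove that, for each $t\le M$, there are $a,b$ within $t\tau$ of $M+2t$ such that

$$A_a,B_b\in Z^t,\qquad w\le1/a\text{ on }Z^t\cap\{z_2=0\},\qquad w\le1/b\text{ on }Z^t\cap\{z_1=0\}.\tag{3}$$

Then $|a-b|\le1$ and $M\le a,b\le4M$, which gives the theorem. The case $t=0$ is clear. Assume (3) for some $t<M$.

Put $u=z_1-z_2$ and $k=u+(b+1)w-1$. We have $k(E_1)=0$, and $k\le bw-1\le0$ on the face $z_1=0$. Thus $k\le0$ on $\pi_1(Z^t)$.

Consider a cut $\ell$ for $z_1$ at an extreme point $v$, with nearest point $p$. On the span of $Z$, write

$$\ell=\mu k-\nu(u+w)-\xi w-\gamma g=\mu k-(\gamma+\nu)g-\nu z_1-\xi w.\tag{4}$$

Here $\mu=-\ell(O)$, $\nu=-\ell(E_1)$ and $\xi=-b\,\ell(B_b)$ are nonnegative. The number $\gamma$ is the derivative of $\ell$ along $(1,1,0,0)$, so $|\gamma|=O(1)$. For $s>1$,

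$$s\,\ell(A_s)=\mu(b+2-s)-2\nu-\xi-\gamma.\tag{5}$$

**Claim 1.** *If $g(v)>0$ or $\gamma+\nu<0$, then $\mu=\Omega(M^3)$.*

Suppose $g(v)>0$. Evaluating all functions at $v$, we have

$$v=(z_1+z_2-w)E_1+ag\,A_a+bz_2\,B_b.$$

The coefficients are nonnegative. Their sum $\theta$ is at least 1, since otherwise $v$ lies strictly between $O$ and $v/\theta\in Z^t$. Therefore

$$k(v)=\theta-1+(b+2-a)g(v)\ge g(v).$$

Under either hypothesis of the claim, (4) now gives $\|v-p\|=\ell(v)\le(\mu+|\gamma|)\,k(v)_+$. On the other hand,

$$k(v)\le k(v)-k(p)\le(b+2)M^{-4}\|v-p\|_\infty=O(M^{-3})\|v-p\|.$$

This proves the claim.

**Claim 2.** *The cut at $A_a$ has $\mu=\Omega(M^3)$ and $\nu+\xi=O(M)$.*

The point $A_a$ is extreme, being the last point of $Z^t$ on an extreme ray of $\Gamma$. Claim 1 gives the bound on $\mu$. Let $p'$ be the point of the segment $E_1B_b$ with $u(p')=1/a$. Since $k(p')=0$,

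$$w(A_a)-w(p')=k(A_a)/(b+1)=O(M^{-2}).$$

Hence $\|A_a-p\|\le\|A_a-p'\|=O(M^2)$, and both $u(p)$ and $w(p)$ equal $1/a+O(M^{-2})$. In particular, $u(p)\ge0$ and $w(p)\ge1/(8M)$. Since $k(p)\le0$ and $|g(p)|\le1$, (4) yields

$$0=\ell(p)\le-(\nu+\xi)/(8M)+|\gamma|,$$

which proves the claim.

Let $a'$ be the least $s$ with $A_s\in Z^{t+1}$. Cuts for $z_2$ remove nothing from the face $z_2=0$. By (5) and Claim 1, the point $A_{b+2+\tau}\in Z^t$ satisfies every cut for $z_1$. By (5) and Claim 2, the cut at $A_a$ excludes every $A_s$ with $s\le b+2-\tau$. Thus $|a'-b-2|\le\tau$.

It remains to bound $w$ on the new face. Let $q=(z_1,0,w)\in Z^{t+1}$ with $w>0$, and put $s=1/w$. By (3), $A_s\in Z^t$. Since

$$\ell(q)-\ell(A_s)=(\mu-\nu)(z_1-w),\qquad z_1\ge w,$$

every cut with $\nu\le\mu$ holds at $A_s$. This includes the cut at $A_a$, so $s\ge b+1$. A cut with $\nu>\mu$ has $\gamma+\nu\ge0$ by Claim 1, and then (5) gives $s\,\ell(A_s)\le\mu(b+1-s)\le0$. Hence $A_s\in Z^{t+1}$, that is, $w\le1/a'$.

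The same argument with $z_1,z_2$ exchanged gives $b'$ with $|b'-a-2|\le\tau$ and the remaining part of (3). $\square$

## 4 A Single Binary Variable

### 4.1 Linear Convergence: Upper Bound

**Theorem 3.** *If $\kappa=1$, then in every norm Algorithm 1 satisfies*

$$\operatorname{err}(t)\le3D\exp\Big(-\frac{t}{20(d+1)}\Big).$$

Unlike in Theorem 1, the rate does not depend on the shape of $Z$. When $\kappa=1$, we have $\pi_1(Z^t)=P$ for all $t$, so the theorem is a special case of the next lemma. Its potential measures the set of valid inequalities that a point violates. A one-dimensional precursor is the product of value and slope in the analysis of Newton's method by Radzik (1992).

**Lemma 1.** *Let $\Pi$ and $C^0\supseteq C^1\supseteq\cdots$ be nonempty compact convex subsets of $Z$. Suppose that $C^{t+1}$ satisfies a deepest cut of $\Pi$ at each point of $\operatorname{ext}(C^t)\setminus\Pi$. Then every point of $C^t$ is within $3De^{-t/(20(d+1))}$ of $\Pi$.*

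*Proof.* Let $N=d+1$. Let $\mathcal L\subset\mathbb R^N$ be the convex set of affine functions $\ell$ with $\|\nabla\ell\|_*\le1$ and $\ell\le0$ on $\Pi$. Give it Lebesgue measure divided by the volume of the dual unit ball. For $z\in Z$, define $\Phi_z\in L^2(\mathcal L)$ by $\Phi_z(\ell)=\ell(z)_+^N$. Write $|\cdot|$ for the $L^2$ norm. We claim that

$$\langle\Phi_z,\Phi_v\rangle\le\tfrac{25}{27}|\Phi_z|\,|\Phi_v|\qquad(z\in C^{t+1},\ v\in\operatorname{ext}(C^t)).\tag{6}$$

We may assume that both functions are nonzero, so $v\notin\Pi$. Let $\ell^*$ be the cut at $v$. Then $\ell^*(z)\le0$, and $\ell^*(v)\ge\ell(v)$ for all $\ell\in\mathcal L$. With $\sigma=3^{-1/N}$, the map $T\ell=\sigma\ell+(1-\sigma)\ell^*$ sends $\mathcal L$ into itself and has Jacobian $1/3$. It satisfies

$$\Phi_v\circ T\ge\Phi_v,\qquad 0\le\Phi_z\circ T\le\Phi_z/3.$$

For $G=\Phi_v/|\Phi_v|-\Phi_z/|\Phi_z|$, the triangle inequality gives $|G\circ T|\ge2/3$. Hence $|G|^2\ge\frac13|G\circ T|^2\ge\frac4{27}$, which is (6).

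Write $z\in C^{t+1}$ as a convex combination $\sum_i\lambda_iv_i$ of extreme points of $C^t$. Pointwise, $\Phi_z\le\sum_i\lambda_i\Phi_{v_i}$. Taking the inner product with $\Phi_z$ and using (6), we get

$$\sup_{z\in C^{t+1}}|\Phi_z|\le\tfrac{25}{27}\sup_{z\in C^t}|\Phi_z|.$$

It remains to compare $|\Phi_z|$ with $f=\operatorname{dist}(z,\Pi)$. Let $\psi(\alpha)=\min_{p\in\Pi}\alpha^\top(z-p)$. Integrating over the constant term of $\ell$ shows that $(2N+1)|\Phi_z|^2$ is the average of $\psi_+^{2N+1}$ over the dual unit ball. On this ball, $\psi$ is concave, is at least $-D$, and has maximum $f$. So $\psi\ge f/2$ on the copy of the ball shrunk by the factor $f/(4D)$ toward a maximizer. Therefore

$$\Big(\frac f{4D}\Big)^d\Big(\frac f2\Big)^{2N+1}\le(2N+1)|\Phi_z|^2\le D^{2N+1}.$$

For $z\in C^t$ this gives $(f/D)^{3N}\le2^{4N}(25/27)^{2t}$. The lemma follows from $2^{4/3}<3$ and $\frac23\ln\frac{27}{25}>\frac1{20}$. $\square$

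### 4.2 Linear Convergence: Lower Bound

**Theorem 4.** *For all integers $n\ge2$ and $m\ge1$, there is a rational polytope $Z\subset\mathbb R^{n+2}$ with $\kappa=1$ and Euclidean diameter at most $\sqrt2$ on which Algorithm 1, in the Euclidean norm, has $\operatorname{err}(t)>(4n)^{-5m}$ for all $t<nm$.*

Thus, for $d\ge4$ and $\epsilon\le(4d)^{-5}$, some instance needs $\Omega(d\log(1/\epsilon)/\log d)$ rounds. In the construction, all fractional vertices produce the same cut.

*Proof.* Use variables $(z,x,y)\in\mathbb R\times\mathbb R\times\mathbb R^n$, with $z$ binary. Put $N=nm$, $S=(4n)^m$, $w=S^2x$, $\theta=1-z-\sum_jy_j$ and $\beta_s=(1-1/n)^s$. For $s\in[N]$, define

$$j(s)=\lceil s/m\rceil,\qquad\sigma_s=(4n)^{mj(s)-s},\qquad\ell_s=\beta_s\theta-w-\sigma_sy_{j(s)}.$$

For $r\in[0,1]$ and $0\le t\le N$, let $F_j^t(r)$ be the maximum of $0$ and the numbers $(\beta_s-r)/\sigma_s$ with $s\le t$ and $j(s)=j$. Write $F_j=F_j^N$. These functions are nonincreasing, with values in $[0,1)$. Let $\mathcal W$ consist of $0$, $1$ and all their breakpoints. Let $\delta$ be the least positive value of any $F_j$ on $\mathcal W$, and put $L_j=\delta^{j-n}\ge1$. Define

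$$C^t=\{z\ge0,\ y\ge0,\ 0\le w\le\theta,\ \ \ell_s\le0\ (s\le t),\ \ \ell_s\le\sigma_sL_{j(s)}z\ (s>t)\}.$$

Take $Z=C^0$, a subset of the standard simplex. Then $P=C^N$, because $C^N$ is the pyramid with base $Z\cap\{z=0\}$ and apex $(1,0,0)$, the only point of $Z$ with $z=1$.

Fix $t<N$ and put $i=j(t+1)$. The projective map $(\bar z,\bar w,\bar y)=(z,w,y)/\theta$ takes $C^t\cap\{\theta>0\}$ bijectively, preserving segments, onto

$$\bar z\ge0,\qquad0\le\bar w\le1,\qquad\bar y_j\ge\max\{F_j^t(\bar w),\ F_j(\bar w)-L_j\bar z\}\quad(j\in[n]).\tag{7}$$

Among indices with the same $j(s)$, the ratio $\beta_s/\sigma_s$ increases with $s$. Hence

$$\sigma_{t+1}F_i^t\le\beta_t/(4n).\tag{8}$$

The coefficients of $z,y$ in any $\ell_s$ have absolute sum at most $n+1+S/(4n)\le S/2$. So

$$S^2\le\|\nabla\ell_s\|\le2S^2,\qquad\|\nabla\ell_s-\nabla\ell_{t+1}\|\le S.\tag{9}$$

The point with $\bar z=1$, $\bar w=0$ and $\bar y_j=F_j^t(0)$ satisfies (7) and has $\theta\ge1/(n+2)$. By (8), it has $\ell_{t+1}\ge\theta\beta_t/4$, where $\beta_t\ge4^{-m}$. Its distance from $P$ is therefore at least $4^{-m}/(8(n+2)S^2)>S^{-5}$. In particular, $C^t$ has fractional vertices. It suffices to show that each of them produces the cut $\ell_{t+1}\le0$, since then $Z^t=C^t$ by induction.

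Let $v$ be a fractional vertex. Then $v\notin P$, so $\theta>0$, and its image is a vertex of (7) with $\bar z>0$. Each $\bar y_j$ equals its lower bound. Let

$$J=\{j\mid F_j(\bar w)-F_j^t(\bar w)=L_j\bar z\}.$$

This set is nonempty, since otherwise all the lower bounds are locally affine in $\bar z$. Its least element $j$ satisfies $j\ge i$ and $F_j(\bar w)>0$. In fact $F_j(\bar w)\ge\delta$, as the following two cases show.

*Case 1: $J=\{j\}$.* Then $\bar w\in\mathcal W$. Otherwise we could vary $\bar w$ in both directions while keeping the equation for $j$, and all the lower bounds would change affinely.

*Case 2: $J$ contains some $j'>j$.* Let $s$ be the first index with $j(s)=j'$. Since $F_{j'}(\bar w)>0$, we have $\bar w<\beta_s$. Also $\beta_s\in\mathcal W$ and $F_j(\beta_s)>0$, so $F_j(\bar w)\ge F_j(\beta_s)\ge\delta$.

If $j>i$, then $F_j^t=0$ and $L_i\bar z\ge L_j\bar z/\delta\ge1$. Thus $\bar y_i=F_i^t(\bar w)$, whether $j=i$ or $j>i$. For $s\ge t+2$, (8) gives

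$$\ell_{t+1}(v)-\ell_s(v)\ge\theta\Big(\beta_{t+1}-\beta_{t+2}-\frac{\beta_t}{4n}\Big)\ge\frac{\theta\beta_t}{4n}\ge\frac{\ell_{t+1}(v)}{4n}.$$

Since $v\notin P$, it follows that $\ell_{t+1}(v)>0$. The bound $\ell_{t+1}(v)-\ell_s(v)\ge\ell_{t+1}(v)/(4n)$ then holds for $s\le t$ as well.

Let $p$ be the projection of $v$ onto $\{\ell_{t+1}=0\}$. By (9), for $s\ne t+1$,

$$\ell_s(p)=(\ell_s-\ell_{t+1})(p)\le\ell_{t+1}(v)\Big(\frac1S-\frac1{4n}\Big)\le0.$$

All entries of $\nabla\ell_{t+1}$ are negative, so $z,w,y>0$ at $p$. The equation $\ell_{t+1}(p)=0$ then gives $w\le\theta$. Hence $p\in P\subseteq\{\ell_{t+1}\le0\}$. So $p$ is the nearest point of $P$, and the cut is $\ell_{t+1}\le0$. $\square$

## 5 General Upper Bounds and a Staged Procedure

Lemma 1 suggests holding the reference set fixed for a while. Deriving cuts from a fixed relaxation is familiar from computational work on rank-1 closures (Bonami and Minoux, 2005; Bonami, 2012).

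> **Algorithm 2.** Set $Z^0=Z$. For $j=0,1,\dots$, perform $\kappa$ stages of $2^j$ rounds each. Throughout a stage, the reference set is the relaxation at the start of that stage.

For $\epsilon>0$, let $H$ be the least nonnegative number such that

$$\operatorname{dist}(z,P)\le\frac\epsilon2+H\sum_{\iota\in[\kappa]}|z_\iota-r_\iota|\qquad(z\in Z,\ r\in\{0,1\}^\kappa).\tag{10}$$

It is finite by compactness. Define the condition number

$$\chi=1+H\max_{\|z\|\le1}\sum_{\iota\in[\kappa]}|z_\iota|.$$

**Theorem 5.** *Let $0<\epsilon\le D$. In every norm, $\operatorname{err}(t)\le\epsilon$ holds*

1. *for Algorithm 1, when $t\ge\kappa\lceil100\,\kappa d\chi D/\epsilon\rceil$;*
2. *for Algorithm 2, when $t\ge80\,\kappa(d+1)\ln(6\kappa\chi D/\epsilon)$.*

The first part needs a substitute for Lemma 1 when the target shrinks from round to round.

**Lemma 2.** *In Algorithm 1, for all $\iota\in[\kappa]$ and $t\ge1$, every point of $Z^t$ is within $50dD/t$ of $\pi_\iota(Z)$.*

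*Proof.* Let $f_t=\operatorname{dist}(\cdot,\pi_\iota(Z^t))$, so that $f_t\ge f_0$. Let $0<\eta\le D$. Suppose that $f_0\le2\eta$ on $Z^s$ and that $f_0(\bar z)>\eta$ for some $\bar z\in Z^{s+T}$. We show that $T\le24dD/\eta$.

Let $\ell$ be a deepest cut of $\pi_\iota(Z)$ at $\bar z$. Let $\mathcal B$ be the dual-norm ball of radius $\rho=\eta/(2D)$ around $\nabla\ell$, and put $\sigma_t(\alpha)=\max_{z\in Z^t}\alpha^\top(z-\bar z)$. Since $\ell-\ell(\bar z)\le\eta$ on $Z^s$,

$$0\le\sigma_t\le3\eta/2\quad\text{on }\mathcal B\qquad(s\le t\le s+T).\tag{11}$$

Fix $s\le t<s+T$ and $0<\zeta<\eta/2$. Choose a finite set $V\subseteq\operatorname{ext}(Z^t)$ that attains $\sigma_t$ to within $\zeta$ on $\mathcal B$. Put $\theta=\rho/(2d)$. The concentric ball $\mathcal B'$ of radius $\rho-\theta$ has at least half the volume of $\mathcal B$. Almost every $\alpha\in\mathcal B'$ has a unique maximizer $v\in V$, and

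$$f_t(v)\ge\ell(v)\ge\eta+\alpha^\top(v-\bar z)-\rho D\ge\eta/2-\zeta>0.$$

So the algorithm adds a cut of $\pi_\iota(Z^t)$ at $v$. Its gradient $\beta_v$ satisfies $\sigma_{t+1}(\beta_v)\le\beta_v^\top(v-\bar z)-f_t(v)$. For $\alpha'=\alpha+\theta\beta_v\in\mathcal B$, we obtain

$$\sigma_t(\alpha')-\sigma_{t+1}(\alpha')\ge\alpha'^\top(v-\bar z)-\sigma_t(\alpha)-\theta\sigma_{t+1}(\beta_v)\ge\theta(\eta/2-\zeta)-\zeta.$$

The map $\alpha\mapsto\alpha'$ is a piecewise translation, and it is injective. Indeed, if $\alpha_1,\alpha_2$ have different maximizers $v_1,v_2$, then $(\alpha_1-\alpha_2)^\top(v_1-v_2)>0$. Also $(\beta_{v_1}-\beta_{v_2})^\top(v_1-v_2)\ge0$, because the $\beta_v$ are subgradients of $f_t$. Hence $\alpha_1'\ne\alpha_2'$.

The image therefore fills at least half of $\mathcal B$, and $\sigma_t\ge\sigma_{t+1}$ everywhere. Letting $\zeta\to0$, the average of $\sigma_t$ over $\mathcal B$ falls by at least $\theta\eta/4=\eta^2/(16dD)$ per round. By (11), $T\le24dD/\eta$.

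Thus the maximum of $f_0$ falls from at most $2\eta$ to at most $\eta$ within $25dD/\eta$ rounds. It starts at no more than $D$. Summing over $\eta,2\eta,4\eta,\dots$ shows that it is at most $\eta$ after $50dD/\eta$ rounds. $\square$

*Proof of Theorem 5.* Put $\eta=\epsilon/(2\kappa\chi)$. Suppose that $t_0\le\dots\le t_\kappa$ are times such that every point of $Z^{t_k}$ is within $\eta$ of $\pi_k(Z^{t_{k-1}})$, for $k\in[\kappa]$. The functions

$$\phi_{k,r}(z)=\operatorname{dist}(z,P)-H\sum_{k<\iota\le\kappa}|z_\iota-r_\iota|$$

are convex and $\chi$-Lipschitz on $Z$, where each $|z_\iota-r_\iota|$ is affine. We claim that $\phi_{k,r}\le\epsilon/2+k\chi\eta$ on $Z^{t_k}$ for all $r$.

For $k=0$ this is (10). At a point with $z_k\in\{0,1\}$, we have $\phi_{k,r}=\phi_{k-1,r'}$, where $r'$ is $r$ with its $k$th entry replaced by $z_k$. By convexity, the bound for $k-1$ therefore holds for $\phi_{k,r}$ on $\pi_k(Z^{t_{k-1}})$. Passing to $Z^{t_k}$ adds at most $\chi\eta$. This proves the claim, and $k=\kappa$ gives $\operatorname{err}(t_\kappa)\le\epsilon$.

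For Algorithm 1, apply Lemma 2 to the run starting at $Z^{t_{k-1}}$. It allows $t_k=k\lceil50dD/\eta\rceil$.

For Algorithm 2, Lemma 1 allows any $\kappa$ consecutive stages of length at least $T^*=20(d+1)\ln(3D/\eta)$. The first such stages have length less than $2T^*$, so they end within $4\kappa T^*$ rounds. $\square$

**Corollary 1.**

1. *On the polytopes of Theorem 1, in the Euclidean norm and for fixed $0<\epsilon<1/4$, Algorithm 1 needs $\Theta(M)$ rounds and Algorithm 2 needs $O(\log M)$.*
2. *For a rational polytope with $\mathcal Z\ne\emptyset$ and any $\ell_p$ norm, Algorithm 2 reaches accuracy $\epsilon$ in a number of rounds polynomial in the encoding length and $\log(1/\epsilon)$.*
3. *If $Z$ is semialgebraic and $\mathcal Z\neq\emptyset$, Algorithm 2 satisfies $\operatorname{err}(t)\le Ce^{-ct}$, with $C,c>0$ depending on the instance and the norm.*

*Proof.* For a polytope, convexity reduces (10) to the vertices. Hence $H\le D/\delta$, where $\delta$ is the least positive value of $\sum_\iota|v_\iota-r_\iota|$ over vertices $v$ and binary $r$. In Theorem 1, $\delta=1/M$, which gives part 1. For a rational polytope, $\log D$ and $\log(1/\delta)$ are polynomially bounded, which gives part 2.

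For part 3, we use the Łojasiewicz inequality (Bochnak et al., 1998, Corollary 2.6.7). If $f,g$ are continuous semialgebraic functions on a compact semialgebraic set and $f^{-1}(0)\subseteq g^{-1}(0)$, then $|g|^q\le K|f|$ for some integer $q\ge1$ and constant $K$. Take $f=\min_r\sum_\iota|z_\iota-r_\iota|$, and let $g$ be the Euclidean distance to $P$. By equivalence of norms, $H=O(\epsilon^{1-q})$, and Theorem 5 applies. $\square$

**Remark 1.** Part 1 shows that the linear dependence on $\chi$ in Theorem 5 is optimal for Algorithm 1. Part 3 covers the single-vector convexification of Rahimian and Mehrotra (2021, equations (16)–(17)) whenever it is feasible and the underlying convex relaxation is compact and semialgebraic.

## 6 Discussions and Future Research

The convergence theorem for Algorithm 1 cannot be strengthened to finite convergence, to a polynomial number of rounds, or to a rate depending only on dimension and diameter. All three fail on polytopes with five vertices and two binary variables. Updating the reference set less often gives a polynomial round bound for feasible rational polytopes in $\ell_p$ norms, even though an older reference set can only make the cut at a given point shallower.

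Two questions remain. Theorems 3 and 4 differ by a factor of order $\log d$. Also, our lower bounds concern general sets of the form (1), for which Algorithm 1 is stated. We have not shown that the particular formulations arising from bilinear sets attain them.
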